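# On Realizing Weakly Modular Functions with Well-conditioned Losses: Universality, Its Cost, and Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-known source of *weakly modular* functions is $\ell_0$-constrained minimization. If a loss is well conditioned, the decrease in the loss attainable on a support has bounded submodularity ratio $\gamma$ and supermodularity ratio $\beta$. We ask whether there are any other weakly modular functions, and we show that, up to an arbitrarily small error, there are none. Every weakly modular function agrees within a factor $1\pm\epsilon$, on all feasible sets, with the set function of a convex loss whose restricted condition number is $O_{\gamma,\beta}(\epsilon^{-1-1/(\gamma\beta)})$. This bound depends on neither the dimension nor the sparsity. We then show that $\Omega_{\gamma,\beta}(\epsilon^{-1/(\gamma\beta)})$ is necessary for all $\gamma<1$ and $\beta\le1/2$. Finally, we characterize the set functions that are realized exactly with a given condition number. They form a convex cone, and the least condition number that suffices for all submodular functions of curvature $\alpha$ is exactly $(1-\alpha)^{-2}$.

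## 1 INTRODUCTION

We study set functions of the form
$$
F_l(S):=l(0)-\inf_{\mathrm{supp}(x)\subseteq S}l(x)\qquad(S\subseteq[d]),\tag{1}
$$
where $[d]:=\{1,\dots,d\}$ and $l:\mathbb R^d\to\mathbb R$ is a loss. Maximizing $F_l(S)$ subject to $|S|\le k$ is the same as minimizing $l(x)$ subject to $\|x\|_0\le k$.

If $l$ has restricted condition number $\kappa$, then the *submodularity ratio* (SBR) of $F_l$ is at least $1/\kappa$ (Elenberg et al., 2018). The same holds for its *supermodularity ratio* (SPR) (Bogunovic et al., 2018; Sakaue, 2020). Sakaue (2020) calls a function *weakly modular* (WM) when both ratios are bounded. That paper studies weakly modular maximization (WMM), with $\ell_0$-constrained minimization as one of several applications.

Passing from $l$ to two ratios seems to discard most of the structure. A loss attaches a solution and a gradient to each support, and these vectors must fit together in Euclidean space. Weak modularity only compares sums of marginal gains. This suggests the following question.

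> Does every WM function come from a well-conditioned loss? If so, how large must the condition number be?

A WM function is within a constant factor of a modular one, so a rough version of the question is trivial. However, that constant factor contains everything that distinguishes one approximation ratio from another. We therefore ask for error $1\pm\epsilon$ on every feasible set, or for no error at all, with a condition number independent of $d$ and $k$.

### 1.1 Our Contribution

Throughout, $\gamma$ and $\beta$ are lower bounds on SBR and SPR, and $\theta:=\gamma\beta$.

**Universality of Well-conditioned Losses.** In Section 3.1 we show that every WM function is within a factor $1\pm\epsilon$ of $F_l$ for a convex loss $l$ whose restricted condition number depends only on $\theta$ and $\epsilon$. The main ingredient is a new property of WM functions. If each element of a set is deleted with probability at most $p$, under arbitrary correlations, then the expected fraction of value lost is at most $8p^\theta$. The exponent $\theta$ is optimal.

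**Cost of Universality.** Let $\kappa^*$ be the infimum of the restricted condition numbers that suffice for all such functions at accuracy $\epsilon$. Section 3.2 gives a lower bound. For $\gamma<1$, $\beta\le1/2$, and $\epsilon\le1/4$, the two results read
$$
\frac1{20}\Big(\frac1{4\epsilon}\Big)^{1/\theta}\le\kappa^*\le\frac5{\theta^2\epsilon}\Big(\frac{16}\epsilon\Big)^{1/\theta}.\tag{2}
$$
The exponent of $1/\epsilon$ is thus determined up to an additive $1$, and $\log\kappa^*\sim\theta^{-1}\log(1/\epsilon)$ as $\theta,\epsilon\to0$. A condition number gives ratios that are polynomial in it, but the converse direction has an exponential cost.

**Exact Realization and Curvature.** In Section 4 we characterize the functions $F_l$ with condition number at most $\kappa$ and show that they form a convex cone. Every submodular function of curvature $\alpha<1$ belongs to this cone for $\kappa=(1-\alpha)^{-2}$, and no smaller $\kappa$ suffices. By contrast, a submodular function with SPR $1/2$ may have no exact realization at all.

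### 1.2 Notation and Definitions

Set functions are monotone and satisfy $F(\emptyset)=0$. We write $F(S\mid L):=F(L\cup S)-F(L)$, identify $j$ with $\{j\}$, and abbreviate $S\cup\{j\}$ to $S+j$. For a vector $x$, we let $x(S):=\sum_{j\in S}x_j$. The vector $x_S$ equals $x$ on $S$ and $0$ elsewhere. Unmarked norms are Euclidean.

**SBR and SPR.** For $\gamma,\beta\in(0,1]$, we call $F$ *$(\gamma,\beta)$-WM up to size $s$* if
$$
\gamma F(S\mid L)\le\sum_{j\in S}F(j\mid L)\le\beta^{-1}F(S\mid L)\tag{3}
$$
for all disjoint $L,S$ with $|L|+|S|\le s$. We omit the size when there is no restriction. In the notation of Sakaue (2020), the bounds $\gamma_s\ge\gamma$ and $\beta_s\ge\beta$ imply this condition.

**Curvature.** The curvature of $F$ is the least $\alpha\in[0,1]$ such that $F(j\mid T)\ge(1-\alpha)F(j\mid S)$ whenever $S\subseteq T$ and $j\notin T$.

**Restricted Condition Number.** A *loss* is a differentiable function that is bounded from below. We write $\kappa_s(l)\le\kappa$ if there are $0<\mu\le\nu\le\kappa\mu$ such that
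$$
\frac\mu2\|y-x\|^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\frac\nu2\|y-x\|^2
$$
whenever $x$, $y$, and $x-y$ each have at most $s$ nonzero entries. The case $s\ge d$ gives the ordinary condition number $\kappa(l)$. The results cited above say that $F_l$ is then $(1/\kappa,1/\kappa)$-WM up to size $s$.

For $|T|\le s$, let $x^T$ be the unique minimizer in (1) for the support $T$. The gradient at $x^T$ vanishes on $T$. Taking $x=x^T$, first with $y=x^A$ and then with $y=x^T_A$, gives
$$
\frac\mu2\|x^T-x^A\|^2\le F_l(T)-F_l(A)\le\frac\nu2\|x^T_{T\setminus A}\|^2\qquad(A\subseteq T).\tag{4}
$$

**Realization.** A loss $l$ *$\epsilon$-realizes $F$ up to size $k$* if
$$
(1-\epsilon)F(S)\le F_l(S)\le(1+\epsilon)F(S)\qquad\text{for all }|S|\le k.
$$
It realizes $F$ *exactly* if $F_l=F$.

### 1.3 Related Work

The closest earlier results all go from a loss to a set function. Das and Kempe (2018) bounded SBR for linear regression, and Elenberg et al. (2018) treated general losses. Bogunovic et al. (2018) bounded SPR using the condition number, and Sakaue (2020) used its restricted version. Thiery and Ward (2022) bounded a ratio for the removal of elements in regression. Elenberg et al., following Das and Kempe, point out that $F_l$ can be weakly submodular when $l$ itself is badly conditioned. Our question is whether some *other* loss then explains the same values. We know of no published answer to it.

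Curvature was introduced by Conforti and Cornuéjols (1984) and extended beyond submodular functions by Bian et al. (2017) and Sviridenko et al. (2017). Sakaue (2020) separates curvature from SPR in terms of approximability, and Neagu et al. (2026) combine the two in guarantees for batch greedy. We separate them in terms of which functions can be realized. Bryant and Tupper (2026) give a different geometric representation of submodular functions, by generalized circumradii.

We borrow three tools.

- The duality in Lemma A.1 and the splitting argument for (5) adapt fractional certificates from query complexity, in particular the intersection lemma of Kulkarni and Tal (2016); see also Ambainis et al. (2017). Taking square roots of certificates is familiar from the quantum adversary method (Špalek and Szegedy, 2006).
- We smooth with the envelope of Moreau (1965).
- Theorem 3 specializes the interpolation theorem of Taylor et al. (2017).

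For submodular functions, the counterpart of our deletion bound is classical: at most a $p$ fraction of the value is lost (see Feige, 2009).

## 2 EXAMPLES

Three examples show what form a general theorem can take.

**Modular Functions.** If $F(S)=w(S)$ with $w\ge0$, then $l(x)=\sum_j(x_j-\sqrt{w_j})^2$ realizes $F$ exactly, with condition number $1$.

**An Error Is Necessary.** Let $d=2$ and $F(S)=\min\{|S|,1\}$. This coverage function is $(1,1/2)$-WM. If $F_l=F$ and $\kappa(l)<\infty$, then (4) gives $x^{\{1\}}=x^{\{1,2\}}=x^{\{2\}}$. This common vector must be $0$, which contradicts $F(\{1\})=1$.

**Quadratic Losses Are Insufficient.** Let $F(S)=|S|+\min\{|S|,2\}$, which is also $(1,1/2)$-WM. Fix $\kappa$ and $\epsilon<1$. Suppose that for every $d$, some loss $\frac12x^\top Ax-b^\top x$ with $\kappa_3\le\kappa$ $\epsilon$-realizes $F$ up to size $3$.

After rescaling $x$ so that $\mu=1$, the entries of $A$ and $b$ are bounded in terms of $\kappa$. By Ramsey's theorem, for large $d$ there are three coordinates on which the $b_j$ nearly agree, the diagonal entries nearly agree, and the off-diagonal entries nearly agree. Letting $d\to\infty$, we obtain a permutation-invariant, strongly convex quadratic on $\mathbb R^3$ that $\epsilon$-realizes $F$.

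For such a loss, $|S|/F_l(S)$ is affine in $|S|\in\{1,2,3\}$. The values of $|S|/F(S)$ are $1/2$, $1/2$, and $3/5$. Hence $1/(1-\epsilon)\ge1.1/(1+\epsilon)$, that is, $\epsilon\ge1/21$.

## 3 APPROXIMATE REALIZATION

We now allow a small error and general convex losses, and show that no other obstruction remains.

### 3.1 Universality

**Theorem 1.** *Let $F$ be $(\gamma,\beta)$-WM up to size $2k$, let $\theta=\gamma\beta$, and let $\epsilon\in(0,1)$. There is a strongly convex loss $l:\mathbb R^d\to\mathbb R$ that $\epsilon$-realizes $F$ up to size $k$ and satisfies*
$$
\kappa_{2k}(l)\le\frac5{\theta^2\epsilon}\Big(\frac{16}\epsilon\Big)^{1/\theta}.
$$

Taking $k=d$ gives a statement about all subsets and the ordinary condition number.

The loss uses the same $d$ coordinates as $F$. A support that achieves approximation ratio $r$ for one of the two problems therefore achieves $r(1-\epsilon)/(1+\epsilon)$ for the other. Together with the known direction, the theorem says that WMM and well-conditioned $\ell_0$-constrained minimization have the same instances, up to an arbitrarily small relative error.

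The main difficulty concerns the removal of elements. By (4), $F_l$ is nearly modular when elements are removed from $T$, with weights proportional to $(x_j^T)^2$. Condition (3) only compares gains measured at the smaller of two sets, and the second example of Section 2 shows that it gives no such property exactly. The following lemma supplies a substitute.

**Lemma 1.** *Let $F$ be $(\gamma,\beta)$-WM up to size $|T|$. If $J$ is a random subset of $T$ with $\Pr[j\in J]\le p$ for every $j$, then*
$$
\mathbb E[F(T)-F(T\setminus J)]\le8p^{\gamma\beta}F(T).
$$

*Proof sketch of Theorem 1.* By duality, Lemma 1 gives weights on $T$ that bound the cost of every removal, up to a small error. Let $z^T$ be the vector of their square roots. Let $g^S$ be a vector that vanishes on $S$ and whose squared entries dominate the scaled marginal gains at $S$. We prove
$$
(1-\epsilon/2)F(T)\le F(S)+\langle g^S,z^T\rangle\qquad(|S|,|T|\le k).\tag{5}
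$$
It follows that the convex function $\max_S\{-F(S)-\langle g^S,x\rangle\}$ has nearly the right minimum on every support. We then smooth this function and add a small quadratic term. The vectors $g^S$ may be long, but after subtracting $g^\emptyset$ they are long in only one common direction. Treating that direction separately removes all dependence on $d$ and $k$. Appendix A contains the full proofs. ∎

Theorem 1 is an existence result. The loss involves a maximum over all feasible sets, and we do not claim that it can be evaluated with polynomially many queries to $F$.

### 3.2 Lower Bound on the Condition Number

By (4), random deletion at rate $p$ costs $F_l$ at most a $\kappa p$ fraction of its value. A WM function can lose a $p^\theta$ fraction, and this difference forces the condition number to be large.

**Theorem 2.** *Let $\gamma,\beta\in(0,1)$, $\theta=\gamma\beta$, and $\epsilon\in(0,1/4]$. There are $d$ and a $(\gamma,\beta)$-WM function $F:2^{[d]}\to[0,1]$ such that every loss with $\max_S|F_l(S)-F(S)|\le\epsilon$ satisfies*
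$$
\kappa(l)\ge\frac\epsilon4\Big(\frac1{4\epsilon}\Big)^{1/\theta}.
$$
*If $\beta\le1/2$, there is such a function for which every such loss satisfies*
$$
\kappa(l)\ge\frac1{20}\Big(\frac1{4\epsilon}\Big)^{1/\theta}.
$$

Since $F\le1$, these bounds apply to every $\epsilon$-realization with $k=d$. This completes (2).

The function is built from $m$ large blocks. If a fraction $u_i$ of block $i$ is missing, the value lost is roughly proportional to $\|u\|_{1/\beta}^\gamma$. Deleting one random block then costs about an $m^{-\theta}$ fraction of the value, which also shows that the exponent in Lemma 1 is optimal for all $\gamma,\beta<1$. The proof is in Appendix B.

## 4 EXACT REALIZATION

For $\kappa>1$, let $\mathcal C_\kappa$ be the class of functions $F_l$ on $2^{[d]}$ with $\kappa(l)\le\kappa$. The proofs of Theorems 3 and 4 are in Appendix C.

### 4.1 Characterization

**Theorem 3.** *A set function $F$ belongs to $\mathcal C_\kappa$ if and only if there are vectors $u^S\in\mathbb R^d$, one for each $S\subseteq[d]$, such that*
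$$
F(T)-F(S)\le\sum_{j\in T\setminus S}u_j^Su_j^T-\frac12\|u^S_S-u^T_T\|^2-\frac{\|u^S-u^T\|^2}{2(\kappa-1)}\tag{6}
$$
*for all $S,T\subseteq[d]$. Moreover, $\mathcal C_\kappa$ is closed under sums and nonnegative multiples.*

Closure under sums is not evident from (1), since $F_{l_1}+F_{l_2}$ usually differs from $F_{l_1+l_2}$. The former is the objective of multi-task feature selection, in which the tasks share a support but have separate coefficients. Thus any number of tasks can be replaced by a single loss on $\mathbb R^d$ without increasing the largest condition number.

As an application, consider a weighted coverage function in which each point is covered by at most $f$ groups. Let $I$ be the set of groups covering a given point. The loss $(1-x(I))^2+\epsilon\|x\|^2$ has condition number at most $1+f/\epsilon$, and its set function is $|S\cap I|/(|S\cap I|+\epsilon)$. Summing these set functions with the weights of the points, we $\epsilon$-realize the whole coverage function with condition number at most $1+f/\epsilon$.

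### 4.2 Functions with Bounded Curvature

**Theorem 4.** *Let $\rho\in(0,1)$ and $\alpha=1-\rho$.*

1. *If $F(j\mid S)\ge\rho F(j\mid T)$ for all $j$ and all $S,T\subseteq[d]\setminus\{j\}$, then $F\in\mathcal C_{\rho^{-2}}$. In particular, every submodular function of curvature at most $\alpha$ is realized exactly with condition number at most $(1-\alpha)^{-2}$.*
2. *For every $\kappa\in(1,(1-\alpha)^{-2})$, some submodular function of curvature $\alpha$ does not belong to $\mathcal C_\kappa$.*

Since the realization is exact, value-oracle lower bounds for bounded curvature carry over without change. For example, Sviridenko et al. (2017) show that polynomially many value queries cannot improve the ratio $1-\alpha/e$ by a constant under a cardinality constraint. Hence, for every $\kappa>1$, there is no approximation scheme for $\ell_0$-constrained minimization that only makes polynomially many queries to $F_l$.

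Theorem 4 also gives a polynomial bound for submodular functions with bounded SPR.

**Corollary 1.** *Let $F$ be submodular and $(1,\beta)$-WM up to size $k$, and let $\epsilon\in(0,1)$. Some loss with $\kappa(l)\le(\beta\epsilon)^{-2}$ $\epsilon$-realizes $F$ up to size $k$.*

*Proof.* Let $w_j=F(j)$, $\rho=\beta\epsilon$, and $G(S)=(1-\rho)F(S)+\rho w(S)$. The marginal gains of $j$ under $G$ lie in $[\rho w_j,w_j]$, so Theorem 4 applies to $G$. For $|S|\le k$ we have $F(S)\le w(S)\le F(S)/\beta$, and hence $F(S)\le G(S)\le(1+\epsilon)F(S)$. ∎

The cost of realization therefore jumps at submodularity. It is polynomial in $1/\beta$ for submodular functions. For every $\gamma<1$ and $\beta\le1/2$, however, Theorem 2 makes it at least $(4\epsilon)^{-1/\beta}/20$.

## 5 CONCLUSION

We showed that weak modularity describes, up to an arbitrarily small error, exactly the set functions produced by well-conditioned losses. The required condition number is independent of the instance size and exponential in $1/(\gamma\beta)$. For exact realization, we gave a characterization and the sharp constant for bounded curvature.

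We have not determined the exact exponent of $1/\epsilon$. For $\gamma<1$, it lies between $1/\theta$ and $1/\theta+1$ when $\beta\le1/2$, and between $1/\theta-1$ and $1/\theta+1$ when $1/2<\beta<1$. We also leave open whether a realizing loss can be evaluated efficiently from a value oracle.

# Appendices

Appendix A proves Lemma 1 and Theorem 1. Appendix B proves Theorem 2, and Appendix C proves Theorems 3 and 4.

## A Universality

### A.1 Proof of Lemma 1

For $B\subseteq J\subseteq T$, define
$$
H(J):=F(T)-F(T\setminus J),\qquad\sigma_J(B):=\sum_{j\in B}F(j\mid T\setminus J).
$$
Since $F(B\mid T\setminus J)=H(J)-H(J\setminus B)$, condition (3) gives
$$
\gamma\big(H(J)-H(J\setminus B)\big)\le\sigma_J(B)\le\beta^{-1}\big(H(J)-H(J\setminus B)\big).\tag{A.1}
$$

**Disjoint Sets.** Let $B_1,\dots,B_m\subseteq T$ be disjoint and possibly empty. Fix $I\subseteq[m]$ and put $U=\bigcup_{i\in I}B_i$. By (A.1),
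$$
\sum_{i\in I}\big(H(U)-H(U\setminus B_i)\big)\ge\beta\sum_{i\in I}\sigma_U(B_i)=\beta\sigma_U(U)\ge\theta H(U).
$$
Let $h_t$ be the average of $H(U)$ over all $I$ of size $t$. Averaging the last inequality gives $t(h_t-h_{t-1})\ge\theta h_t$. Since $h_m\le F(T)$ and $\sum_{t=2}^m1/t\ge\log\frac{m+1}2$, we obtain
$$
\frac1m\sum_{i=1}^mH(B_i)=h_1\le h_m\prod_{t=2}^m\Big(1-\frac\theta t\Big)\le\Big(\frac2{m+1}\Big)^\theta F(T).\tag{A.2}
$$

**General Distributions.** We may assume $p>0$. Let $m=\lfloor\theta/(2p)\rfloor+1$, and draw independent copies $J_1,\dots,J_m$ of $J$. The sets $B_i:=J_i\setminus\bigcup_{t\ne i}J_t$ are disjoint.

Conditionally on $J_i$, each element of $J_i$ lies outside $B_i$ with probability at most $(m-1)p\le\theta/2$. Using both sides of (A.1), we get
$$
\mathbb E[H(J_i)-H(B_i)\mid J_i]\le\frac1\gamma\mathbb E[\sigma_{J_i}(J_i\setminus B_i)\mid J_i]\le\frac\theta{2\gamma}\sigma_{J_i}(J_i)\le\frac12H(J_i).
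$$
Thus $\mathbb E H(J)\le2\mathbb E H(B_i)$ for each $i$. By (A.2) and $m+1>\theta/(2p)$,
$$
\mathbb E H(J)\le2(4p/\theta)^\theta F(T)\le8p^\theta F(T).
$$
The last step uses that $(4/\theta)^\theta$ is increasing on $(0,1]$. ∎

### A.2 Weights for Removal and Addition

**Lemma A.1.** *Let $F$ be $(\gamma,\beta)$-WM up to size $|T|$. Let $\delta\in(0,1)$ and $K=\delta(8/\delta)^{1/\theta}$. There is a vector $q^T\ge0$, supported on $T$, such that $q^T(T)=KF(T)$ and*
$$
(1-\delta)F(T)\le F(T\setminus J)+q^T(J)\qquad\text{for all }J\subseteq T.
$$

*Proof.* The case $T=\emptyset$ is trivial. Otherwise, consider the finite zero-sum game in which the maximizer chooses $J\subseteq T$, the minimizer chooses $j\in T$, and the payoff is $H(J)-KF(T)\mathbf 1[j\in J]$.

Against a mixed strategy of the maximizer, choose $j$ with the largest inclusion probability, and call this probability $p$. By Lemma 1, the expected payoff is at most $(8p^\theta-Kp)F(T)$. With $p_0=(\delta/8)^{1/\theta}$, we have
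$$
8p^\theta=\delta(p/p_0)^\theta\le\delta(1+p/p_0)=\delta+Kp.
$$
The value of the game is therefore at most $\delta F(T)$. By the minimax theorem, some distribution $\pi$ on $T$ satisfies $H(J)-KF(T)\pi(J)\le\delta F(T)$ for all $J$. Set $q^T=KF(T)\pi$. ∎

From now on, $F$ is as in Theorem 1 and $w_j:=F(j)$. Taking $L=\emptyset$ in (3) gives
$$
\gamma F(S)\le w(S)\le F(S)/\beta\qquad(|S|\le2k).\tag{A.3}
$$

**Lemma A.2.** *For every $S$ with $|S|\le k$, there is a vector $e^S\ge0$ such that $\sum_je^S_j\le w(S)$ and*
$$
\theta F(j\mid S)\le w_j+\frac{w(S)}k+e_j^S\qquad\text{for all }j\notin S.
$$

*Proof.* For $j\notin S$, put $r_j=\theta F(j\mid S)-w_j$. Let $J$ consist of the indices of the $k$ largest positive values $r_j$, or of all positive values if there are fewer than $k$. By (3) and (A.3),
$$
\theta\sum_{j\in J}F(j\mid S)\le\gamma F(J\mid S)\le\gamma F(S\cup J)\le w(S)+w(J).
$$
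Hence $r(J)\le w(S)$. For $j\notin S\cup J$, either $r_j\le0$, or $|J|=k$ and $r_j\le r(J)/k\le w(S)/k$. So we may take $e^S$ equal to $r$ on $J$ and $0$ elsewhere. ∎

### A.3 Proof of Theorem 1

All sets $S,T$ below have size at most $k$. Put
$$
\delta=\frac\epsilon2,\qquad K=\delta\Big(\frac8\delta\Big)^{1/\theta},\qquad c=\frac1{\gamma\theta}.
$$

**Proof of (5).** Define $z_j^T=\sqrt{q_j^T}$ and
$$
g_j^S=\begin{cases}\sqrt c\,\Big(\sqrt{w_j}+\sqrt{w(S)/k}+\sqrt{e_j^S}\Big)&\text{if }j\notin S,\\0&\text{if }j\in S.\end{cases}
$$
Then $z^T$ is supported on $T$, and $\|z^T\|^2=KF(T)$. Lemma A.2 gives $(g_j^S)^2\ge F(j\mid S)/\gamma$.

Split $T\setminus S$ into $J_1=\{j\in T\setminus S:g_j^S\le z_j^T\}$ and the remaining set $J_2$. Since $T\setminus J_2\subseteq S\cup J_1$,
$$
\begin{aligned}
(1-\delta)F(T)&\le F(S\cup J_1)+\sum_{j\in J_2}(z_j^T)^2&&\because\ \text{Lemma A.1 and monotonicity}\\
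&\le F(S)+\sum_{j\in J_1}(g_j^S)^2+\sum_{j\in J_2}(z_j^T)^2&&\because\ \text{(3)}\\
&\le F(S)+\langle g^S,z^T\rangle&&\because\ \text{the choice of }J_1\text{ and }J_2.
\end{aligned}
$$

**Separating the Common Direction.** Let $\mathbf 1$ be the all-ones vector. Define a linear map $M:\mathbb R^d\to\mathbb R^{d+1}$ and vectors $v^S\in\mathbb R^{d+1}$ by
$$
Mx=\Big(x,\frac{\langle\mathbf 1,x\rangle}{\sqrt k}\Big),\qquad
v^S=\Big(g^S-g^\emptyset-\sqrt{\frac{c\,w(S)}k}\,\mathbf 1,\ \sqrt{c\,w(S)}\Big).
$$
Then $\langle v^S,Mx\rangle=\langle g^S-g^\emptyset,x\rangle$. Since $g_j^\emptyset=\sqrt{cw_j}$, the squared entries of $v^S$ are as follows.

- For $j\in[d]\setminus S$, the squared entry is $ce_j^S$. These sum to at most $cw(S)$.
- For $j\in S$, it is $c\big(\sqrt{w_j}+\sqrt{w(S)/k}\big)^2\le2c\big(w_j+w(S)/k\big)$. These sum to at most $4cw(S)$.
- The last squared entry is $cw(S)$.

By (A.3), it follows that
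$$
\|v^S\|^2\le6cw(S)\le6F(S)/\theta^2.\tag{A.4}
$$

**Construction of the Loss.** Let $\Lambda=3/(\epsilon\theta^2)$ and $\mu=\epsilon/K=2(\epsilon/16)^{1/\theta}$. On $\mathbb R^{d+1}$, define
$$
h(y)=\max_S\{-F(S)-\langle v^S,y\rangle\},\qquad
\tilde h(y)=\min_{y'}\Big\{h(y')+\frac\Lambda2\|y-y'\|^2\Big\}.
$$
The function $\tilde h$ is the Moreau envelope of a finite convex function. It is therefore convex and differentiable, with a $\Lambda$-Lipschitz gradient. Clearly $\tilde h\le h$. Replacing $h$ by one of its affine pieces and using (A.4), we also get
$$
\tilde h(y)\ge-F(S)-\langle v^S,y\rangle-\frac{\|v^S\|^2}{2\Lambda}\ge-(1+\epsilon)F(S)-\langle v^S,y\rangle.
$$
Now set
$$
l(x):=\tilde h(Mx)-\langle g^\emptyset,x\rangle+\frac\mu2\|x\|^2.
$$
The two bounds on $\tilde h$ become
$$
\max_S\{-(1+\epsilon)F(S)-\langle g^S,x\rangle\}\le l(x)-\frac\mu2\|x\|^2\le\max_S\{-F(S)-\langle g^S,x\rangle\}.\tag{A.5}
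$$

**Accuracy.** At $x=0$, both maxima in (A.5) equal $0$, so $l(0)=0$. If $x$ is supported on $T$, then $\langle g^T,x\rangle=0$, and the left inequality gives $l(x)\ge-(1+\epsilon)F(T)$. The right inequality and (5) give
$$
l(z^T)\le-(1-\delta)F(T)+\frac\mu2KF(T)=-(1-\epsilon)F(T).
$$
Hence $(1-\epsilon)F(T)\le F_l(T)\le(1+\epsilon)F(T)$.

**Conditioning.** The loss is $\mu$-strongly convex on $\mathbb R^d$. If $x-y$ has at most $2k$ nonzero entries, the Cauchy–Schwarz inequality gives $\|M(x-y)\|^2\le3\|x-y\|^2$. We may thus take $\nu=\mu+3\Lambda$, and
$$
\kappa_{2k}(l)\le1+\frac{3\Lambda}\mu=1+\frac9{2\theta^2\epsilon}\Big(\frac{16}\epsilon\Big)^{1/\theta}\le\frac5{\theta^2\epsilon}\Big(\frac{16}\epsilon\Big)^{1/\theta}.\qquad∎
$$

## B Lower Bound on the Condition Number

### B.1 Construction

**Lemma B.1.** *Let $\gamma,\beta\in(0,1)$, let $m$ be a positive integer, and let $\epsilon>0$. There are a finite set $V$, partitioned into $B_1,\dots,B_m$, and a $(\gamma,\beta)$-WM function $F:2^V\to[0,1]$ such that*

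- *(a) $F(V)\ge1-\epsilon$;*
- *(b) $F(V)-F(V\setminus B_i)\ge m^{-\theta}-\epsilon$ for every $i$;*
- *(c) $\sum_{j\in V\setminus L}F(j\mid L)\le1-F(L)$ for every $L\subseteq V$.*

*Proof.* We first construct a continuous function and then discretize it.

**A Continuous Function.** Take $a\in(\gamma,1)$, $r\in(1,1/\beta)$, and $\eta>0$. On $[0,1]^m$, define
$$
N(u)=\Big(\eta+\sum_iu_i^r\Big)^{1/r},\qquad\Phi(u)=N(u)^a+\eta\sum_iu_i.
$$
For $0\le v\le u$, put $\tau=N(v)/N(u)\in(0,1]$ and $P=\langle\nabla(N^a)(u),u-v\rangle$. The convexity of $N$ gives
$$
P\ge aN(u)^a(1-\tau)\ge aN(u)^a(1-\tau^a).
$$
In the other direction, $u_i^{r-1}(u_i-v_i)\le u_i^r-v_i^r$, and $(1-\tau^t)/t$ is nonincreasing in $t>0$. Hence
$$
P=aN(u)^{a-r}\sum_iu_i^{r-1}(u_i-v_i)\le aN(u)^a(1-\tau^r)\le rN(u)^a(1-\tau^a).
$$
Since $a<1<r$, adding the linear term preserves both bounds:
$$
a\big(\Phi(u)-\Phi(v)\big)\le\langle\nabla\Phi(u),u-v\rangle\le r\big(\Phi(u)-\Phi(v)\big).\tag{B.1}
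$$
We also have $\langle\nabla\Phi(u),u\rangle\le aN(u)^a+\eta\sum_iu_i<\Phi(u)$. By compactness,
$$
\max_{u\in[0,1]^m}\frac{\langle\nabla\Phi(u),u\rangle}{\Phi(u)}<1.\tag{B.2}
$$

**The Set Function.** Let each block have $b$ elements, and define
$$
u_i(S)=\frac{|B_i\setminus S|}b,\qquad F(S)=1-\frac{\Phi(u(S))}{\Phi(\mathbf 1)}.
$$
This function is monotone, vanishes at $\emptyset$, and takes values in $[0,1]$.

The quantities in (a) and (b) do not depend on $b$. As $\eta\to0$, they tend to $1$ and $m^{-a/r}$, respectively. So (a) and (b) hold if we fix $a$ close to $\gamma$, $r$ close to $1/\beta$, and then $\eta$ small.

The partial derivatives of $\Phi$ are uniformly continuous and at least $\eta$. By the mean value theorem, as $b\to\infty$,
$$
\Phi(\mathbf 1)F(j\mid L)=(1+o(1))\frac{\partial_i\Phi(u(L))}b\qquad(j\in B_i\setminus L),
$$
uniformly in $L$ and $j$. Consequently, uniformly over disjoint $L$ and $S$,
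$$
\Phi(\mathbf 1)\sum_{j\in S}F(j\mid L)=(1+o(1))\big\langle\nabla\Phi(u(L)),\,u(L)-u(L\cup S)\big\rangle.
$$
Since $a>\gamma$ and $r<1/\beta$, inequality (B.1) gives (3) for all large $b$. Taking $S=V\setminus L$ and using (B.2) gives (c) for all large $b$. ∎

### B.2 Proof of Theorem 2

Let $m=\lfloor(4\epsilon)^{-1/\theta}\rfloor$. Then $m\ge\frac12(4\epsilon)^{-1/\theta}$ and $m^{-\theta}\ge4\epsilon$. Take $F$ from Lemma B.1, and let $l$ be a loss with constants $\mu,\nu$ such that $|F_l-F|\le\epsilon$ on all sets. By (4) and (b),
$$
\frac\nu2\|x^V\|^2=\sum_{i=1}^m\frac\nu2\|x^V_{B_i}\|^2\ge\sum_{i=1}^m\big(F_l(V)-F_l(V\setminus B_i)\big)\ge m(m^{-\theta}-3\epsilon)\ge m\epsilon.\tag{B.3}
$$
Applying (4) with $A=\emptyset$ gives $\frac\mu2\|x^V\|^2\le F_l(V)\le2$. Thus $\nu/\mu\ge m\epsilon/2$, which proves the first bound.

Now suppose $\beta\le1/2$. Add a new element $o$, and put $F(S)=1$ whenever $o\in S$. The extended function is monotone. We check (3) in the two new cases.

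- If $o\in L$, all terms in (3) vanish.
- If $o\in S$, then $F(S\mid L)=F(o\mid L)=1-F(L)$. By (c), the sum of the marginal gains lies between $F(S\mid L)$ and $2F(S\mid L)$.

So the extended function is $(\gamma,\beta)$-WM.

Let $l$ now be a loss that approximates the extended function within $\epsilon$. Inequality (B.3) still holds. By (4) and (a),
$$
\frac\mu2\|x^{V+o}-x^V\|^2\le3\epsilon,\qquad\frac\mu2\|x^{V+o}-x^{\{o\}}\|^2\le2\epsilon.
$$
The vectors $x^V$ and $x^{\{o\}}$ have disjoint supports, so
$$
\frac\mu2\|x^V\|^2\le\frac\mu2\|x^V-x^{\{o\}}\|^2\le2(3\epsilon+2\epsilon)=10\epsilon.
$$
Comparing this with (B.3) gives $\nu/\mu\ge m/10\ge(4\epsilon)^{-1/\theta}/20$. ∎

## C Exact Realization

### C.1 Proof of Theorem 3

We use Theorem 4 of Taylor et al. (2017), in the following equivalent form.

**Proposition C.1.** *Let $\kappa>1$, and let $(x_i,y_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be finitely many triples. There is a $1$-strongly convex function $l$ with $\kappa$-Lipschitz gradient such that $l(x_i)=f_i$ and $\nabla l(x_i)=y_i$ for all $i$ if and only if, for all $i$ and $t$,*
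$$
f_t-f_i-\langle y_i,x_t-x_i\rangle\ge\frac12\|x_t-x_i\|^2+\frac{\|(x_t-y_t)-(x_i-y_i)\|^2}{2(\kappa-1)}.
$$

For the triples $\big(u^S_S,\,-u^S_{[d]\setminus S},\,-F(S)\big)$, indexed by $S\subseteq[d]$, these inequalities are exactly (6).

**Necessity.** Suppose $F=F_l$ and $\kappa(l)\le\kappa$. Rescaling the argument of $l$ changes neither $F_l$ nor the condition number, so we may assume $\mu=1$. Put $u^S=x^S-\nabla l(x^S)$. The vector $x^S$ is supported on $S$, and the gradient at $x^S$ vanishes on $S$. The triples above are therefore the points, gradients, and values of $l-l(0)$ at the $x^S$. Proposition C.1 gives (6).

**Sufficiency.** Suppose (6) holds, and let $l$ be the function given by Proposition C.1. The triple for $\emptyset$ gives $l(0)=0$. The gradient at $u^S_S$ vanishes on $S$, so by convexity this point minimizes $l$ among vectors supported on $S$. Hence $F_l=F$.

**The Cone Property.** If the vectors $u^S$ satisfy (6) for $F$, then the vectors $\sqrt t\,u^S$ satisfy it for $tF$, where $t\ge0$.

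Next, suppose the vectors $u^S$ satisfy (6) for $F_1$, and the vectors $v^S$ satisfy it for $F_2$. Define
$$
z_j^S=\sqrt{(u_j^S)^2+(v_j^S)^2}.
$$
The right side of (6) is a linear combination of the terms $(u_j^S)^2$, $(u_j^T)^2$, and $u_j^Su_j^T$. The coefficient of the last term is $\mathbf 1[j\in T]+1/(\kappa-1)$, which is positive. The squares add exactly, and the Cauchy–Schwarz inequality gives
$$
z_j^Sz_j^T\ge u_j^Su_j^T+v_j^Sv_j^T.
$$
So the right side of (6) for $z$ is at least the sum of those for $u$ and $v$. Thus $F_1+F_2\in\mathcal C_\kappa$. ∎

### C.2 Proof of Theorem 4

For scalars $g$ and $x$, define
$$
Q(g,x):=\frac{x^2}2+\frac{(g-x)^2}{2(\kappa-1)}.
$$

**Proof of Part 1.** Let $\kappa=\rho^{-2}$, and let $c_j$ be the largest marginal gain of $j$. All marginal gains of $j$ at sets not containing it lie in $[\rho c_j,c_j]$. Put
$$
x_j=\sqrt{\rho(1+\rho)c_j},\qquad g_j=\frac{x_j}\rho,\qquad
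u_j^S=\begin{cases}x_j&\text{if }j\in S,\\g_j&\text{if }j\notin S.\end{cases}
$$
Then $g_jx_j=(1+\rho)c_j$, and
$$
Q(g_j,x_j)=\frac{x_j^2}2\Big(1+\frac{1-\rho}{1+\rho}\Big)=\rho c_j.
$$
On the right side of (6), each $j\in T\setminus S$ contributes $g_jx_j-Q(g_j,x_j)=c_j$. Each $j\in S\setminus T$ contributes $-\rho c_j$, and the other coordinates contribute $0$. The left side satisfies
$$
F(T)-F(S)=F(T\setminus S\mid S\cap T)-F(S\setminus T\mid S\cap T)\le c(T\setminus S)-\rho\,c(S\setminus T).
$$
So (6) holds, and Theorem 3 applies. For a submodular function of curvature at most $\alpha$, the marginal gains of $j$ lie in $[(1-\alpha)F(j),F(j)]$, which gives the special case.

**Proof of Part 2.** On $d=2n$ elements, let
$$
F_n(S)=\rho|S|+(1-\rho)\min\{|S|,n\}.
$$
This function is submodular and has curvature $1-\rho$. Fix $\kappa>1$ and suppose that $F_n\in\mathcal C_\kappa$ for every $n$. We show that $\kappa\ge\rho^{-2}$.

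Take vectors satisfying (6) for $F_n$, and let $i\notin A$. Applying (6) to the pair $(A+i,A)$ gives
$$
\|u^{A+i}-u^A\|^2\le2(\kappa-1)F_n(i\mid A)\le2\kappa.\tag{C.1}
$$
Applying (6) to this pair in both orders, and keeping only coordinate $i$ in the norms, gives
$$
Q(u_i^A,u_i^{A+i})\le F_n(i\mid A)\le u_i^Au_i^{A+i}-Q(u_i^A,u_i^{A+i}).\tag{C.2}
$$

Choose $(S,i,j)$ uniformly at random, subject to $|S|=n-1$ and to $i,j$ being distinct elements outside $S$. Write
$$
g=u_j^S,\qquad x=u_j^{S+j},\qquad g'=u_j^{S+i},\qquad x'=u_j^{S+i+j}.
$$
Given $(S,i)$, the element $j$ is uniform over $n$ elements, so (C.1) gives $\mathbb E(g-g')^2\le2\kappa/n$. Given $(S+j,i)$, it is again uniform over $n$ elements, so $\mathbb E(x-x')^2\le2\kappa/n$. Fix a triple with
$$
(g-g')^2+(x-x')^2\le4\kappa/n.
$$
Since $F_n(j\mid S)=1$ and $F_n(j\mid S+i)=\rho$, inequality (C.2) gives
$$
gx-Q(g,x)\ge1,\qquad Q(g',x')\le\rho.
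$$
The form $Q$ is positive definite, so $(g',x')$ stays in a compact set as $n\to\infty$. Passing to a subsequence, we obtain a single point $(\bar g,\bar x)$ with $\bar g\bar x-Q(\bar g,\bar x)\ge1$ and $Q(\bar g,\bar x)\le\rho$.

Finally,
$$
2(\kappa-1)Q(\bar g,\bar x)=\kappa\bar x^2+\bar g^2-2\bar g\bar x\ge2(\sqrt\kappa-1)\bar g\bar x,
$$
so $\bar g\bar x\le(\sqrt\kappa+1)Q(\bar g,\bar x)$. Therefore
$$
1\le\bar g\bar x-Q(\bar g,\bar x)\le\sqrt\kappa\,Q(\bar g,\bar x)\le\sqrt\kappa\,\rho,
$$
and $\kappa\ge\rho^{-2}$. ∎
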